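\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Sob}{\mathcal{H}^m}
\newcommand{\D}{\mathbf{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\mesh}{mesh}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{Consistent Classification of Sampled Curves Can Be Monotone in the Grid Exactly Under a H\"older Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sampling curves on a finer grid cannot raise the Bayes risk, but it can raise the error of a trained classifier. We determine when this peaking phenomenon can be avoided. The setting is binary classification, by randomized rules, of noiseless curves on $[0,1]$ that are bounded by $1$ and have a known concave modulus of continuity $\omega$. If $\omega(h)=O(h^\alpha)$ for some $\alpha>0$, there is a rule whose expected error, under every distribution, never increases when an arbitrary sampling point or a training curve is added. This rule reaches the Bayes risk of every fixed grid. It also reaches the Bayes risk of the complete curves when the sample grows and the mesh shrinks, at any relative speed. For every other $\omega$, a rule that is never hurt by an additional point has error exactly $1/2$, at all sample sizes and on almost every grid, even on a problem made of two equally likely constant curves. More generally, for bounded Lipschitz functions on a compact metric space, the exact condition is that the space be a countable union of sets of finite upper box dimension. Monotone consistent rules exist on every ball of the Sobolev space $\Sob$, but not on the whole space. The construction uses a discrete fractional derivative whose $\ell_p$ norm never decreases under grid refinement.
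\end{abstract}

\section{Introduction}

Spectra and other functional observations are recorded on finite grids. An additional sampling point can only add information. Yet a classifier trained on a fixed number of examples often gets worse when it receives more measurements. This is the peaking phenomenon of pattern recognition \citep{hughes,trunk}. One reason for treating measurements as samples of a smooth function is the hope that high resolution then becomes harmless.

\citet{rv} give a general consistency theory for learning from sampled curves. They transform the sampled values by a matrix that represents the derivative of a smoothing spline, and then apply any consistent multivariate method. For curves in a Sobolev space, the error tends to the Bayes risk of the complete curves when \emph{first} the number $n$ of curves and \emph{then} the size of the grid tend to infinity. Their wheat data, however, have $600$ training curves and $1049$ sampling points. They observe that large grids can cause overfitting, suggest down-sampling, and ask how the size of the grid should be related to $n$.

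We study whether this trade-off has to exist. Is there a consistent rule for which using every available point and every available curve is always best, whatever the distribution?

For the number of examples alone the answer is known. \citet[Problem 6.16]{dgl} conjectured that no universally consistent rule has an expected error that is nonincreasing in $n$. \citet{pestov} constructed one. \citet{bousquet} then showed that every classification rule can be made monotone in $n$, at the price of a constant factor in sample size and an additional error $O(\sqrt{\log n/n})$. These results concern a fixed input space and do not compare two grids. Monotonicity in the number of measurements is known on average over a prior, for the corresponding Bayesian rule \citep{vc}, and for optimally tuned ridge regression in particular isotropic models \citep{nakkiran}. See \citet{vl} for a survey.

We give a distribution-free answer for randomized binary classifiers and noiseless samples, with monotonicity required between all pairs of nested finite grids. The answer depends on the smoothness of the curves. Under a known H\"older bound, of any positive exponent, there is a consistent rule that is monotone both in the grid and in $n$. Under any weaker concave modulus of continuity, such as one of order $1/\log(1/h)$, a rule that is monotone in the grid is no better than a coin on almost every grid, even for separating two equally likely constant curves. Compactness of the set of curves is therefore not enough. For H\"older exponent $\alpha$, the number of curves that a monotone rule needs in order to beat a coin on all informative grids lies between $1/\alpha-1$ and $2/\alpha+1$. The dichotomy is a case of a characterization that holds on every compact metric domain.

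Section~\ref{setup} fixes the notations. Section~\ref{operators} builds differentiation operators that are compatible with refinement. Section~\ref{aggregation} gives the aggregation result used in the construction and the inequality that limits all monotone rules. Section~\ref{general} states the characterization, and Section~\ref{applications} applies it to curves. All proofs are in Section~\ref{proofs}.

\section{Setup and notations}\label{setup}

\subsection{Consistent and monotone classifiers}

Let $(T,\delta)$ be a compact metric space and $\X$ a set of continuous real functions on $T$, with the $\sigma$-field generated by the evaluations. The pair $(X,Y)$ takes values in $\X\times\{-1,1\}$ and has law $P$. The law is \emph{balanced} if $\E Y=0$.

A \emph{grid} is a finite, possibly empty, subset $\tau$ of $T$. We write $x^\tau=(x(t))_{t\in\tau}$ and $\mesh(\tau)=\max_{t\in T}\delta(t,\tau)$.

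A \emph{rule} gives, for each $n$ and $\tau$, a Borel function $f_{n,\tau}$ with values in $[-1,1]$. Its arguments are $n$ independent examples $(X_i^\tau,Y_i)$ and a new input $X^\tau$. It predicts the label $1$ with probability $(1+f_{n,\tau})/2$. Any further randomization can be integrated into $f_{n,\tau}$. The \emph{edge} and the expected error of the rule are
\[
F_{n,\tau}=\E(Yf_{n,\tau}),\qquad L_{n,\tau}=\frac{1-F_{n,\tau}}2 .
\]
The Bayes risks for predicting $Y$ from $X$ and from $X^\tau$ are denoted by $L^*$ and $L^*_\tau$.

A rule is \emph{grid-monotone} on $\X$ if $L_{n,\tau'}\le L_{n,\tau}$ for every law, every $n$ and all grids $\tau\subset\tau'$. It is \emph{monotone} on $\X$ if, for every law,
\[
L_{n',\tau'}\le L_{n,\tau}\qquad\text{whenever } n\le n' \text{ and }\tau\subset\tau'.
\]
It is \emph{consistent} on $\X$ if, for every law,
\begin{enumerate}[(C1)]
\item $L_{n,\tau}\to L^*_\tau$ as $n\to\infty$, for every grid $\tau$;
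\item $L_{n,\tau}\to L^*$ as $n\to\infty$ and $\mesh(\tau)\to0$, in any manner.
\end{enumerate}
Property (C2) is a joint limit, in contrast with the iterated limit of \citet{rv}.

\subsection{Smoothness assumption}

Our main set of functions is
\[
\K=\{x:T\to[-1,1]\ :\ |x(s)-x(t)|\le\delta(s,t)\text{ for all }s,t\}.
\]
It is compact for the uniform norm. Curves with modulus of continuity $\omega$ correspond to $T=[0,1]$ and $\delta(s,t)=\omega(|s-t|)$. Images and surfaces correspond to other choices of $T$.

For $T_0\subset T$, let $N(T_0,\eps)$ be the largest number of points of $T_0$ at mutual distances at least $\eps$. The upper box dimension of $T_0$ is
\[
\dim T_0=\limsup_{\eps\to0}\frac{\log N(T_0,\eps)}{\log(1/\eps)}.
\]
Finiteness of this dimension is preserved by closures and finite unions.

The argument has three parts.
\begin{enumerate}
\item A differentiation operator gives a weak rule. This rule is exactly grid-monotone and beats a coin whenever that is possible.
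\item An aggregation procedure makes the weak rule consistent and keeps it monotone.
\item A packing inequality bounds the number of separated grids on which a grid-monotone rule can beat a coin.
\end{enumerate}

\section{Differentiation operators}\label{operators}

\subsection{Norms that increase with the grid}

In a Sobolev space with reproducing kernel $k$, the smallest norm of an interpolant of $u\in\R^\tau$ is $\|\mathbf K_\tau^{-1/2}u\|_2$, where $\mathbf K_\tau=(k(s,t))_{s,t\in\tau}$. This norm is used by \citet{vr}, and is an interpolating counterpart of the derivative norm of \citet{rv}. It cannot decrease when a point is added, since the new point is one more constraint.

Rougher functions call for an $\ell_p$ norm with large $p$. Interpolation of minimal norm is then nonlinear in general, whereas we need a linear operator. The next theorem provides one.

\begin{theorem}\label{th:operator}
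Let $T_0\subset T$ and let $p>2\dim T_0$ be a positive even integer. There are $c>0$ and linear maps $\D_\tau$ from $\R^\tau$ to finite-dimensional coordinate spaces, indexed by the grids $\tau\subset T_0$, such that
\begin{enumerate}[(a)]
\item $\|\D_\tau u^\tau\|_p\le\|\D_{\tau'}u\|_p$ for $\tau\subset\tau'$ and $u\in\R^{\tau'}$;
\item $\|\D_\tau x^\tau\|_p\le1$ for $x\in\K$;
\item $\|\D_\tau u\|_p\ge c|u(t)|$ for $u\in\R^\tau$ and $t\in\tau$.
\end{enumerate}
\end{theorem}

The coordinates of $\D_\tau u$ are a global mean and rescaled differences of local means, as in the Haar description of a fractional derivative. A new point moves these means and may shrink the differences. The weights are designed so that this loss is always compensated.

\subsection{A weak rule that misses no dependence}

Define the $p$-linear form
\[
\langle u_1,\dots,u_p\rangle_\tau=\sum_e\prod_{i=1}^p(\D_\tau u_i)_e .
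\]
By H\"older's inequality and (b), it is at most $1$ in absolute value on samples of functions of $\K$. From $p-1$ examples we form
\begin{equation}\label{eq:weak}
f^0_\tau(u)=\frac{Y_1\cdots Y_{p-1}}{2-\langle X_1^\tau,\dots,X_{p-1}^\tau,u\rangle_\tau}\in[-1,1].
\end{equation}
Here and below, rules are set to $0$ when some input is not the sample of a function of $\K$. For $q\ge0$, put $\mu_q(t_1,\dots,t_q)=\E[YX(t_1)\cdots X(t_q)]$.

\begin{corollary}\label{cor:weak}
Under the assumptions of Theorem~\ref{th:operator}, and for every law on $\K\times\{-1,1\}$, the edge $A_\tau$ of $f^0_\tau$ is nonnegative and nondecreasing in $\tau\subset T_0$. For $q\ge0$ and $t_1,\dots,t_q\in\tau$,
\begin{equation}\label{eq:moment}
A_\tau\ge2^{-q-1}c^{pq}\mu_q(t_1,\dots,t_q)^p .
\end{equation}
In particular, $A_\tau>0$ whenever $L^*_\tau<1/2$.
\end{corollary}

\section{Aggregation and packing results}\label{aggregation}

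\subsection{Monotone aggregation}

Selection by validation need not be monotone, because a new candidate can be selected by mistake. We instead prescribe a monotone value for the edge and build a rule that attains it exactly.

Let $(U,Y)$ be an input and its label. A \emph{score} is a measurable function $g(u,y)\in[-1,1]$ such that $g(u,1)+g(u,-1)\le0$. For example, $yh(u)$ is a score when $|h|\le1$, and so is the constant $-1$. For $r\in\{32,32^2,\dots\}$ and $j\ge1$, put
\[
\eps_{r,j}=\sqrt{32\log(rj)/r}.
\]

\begin{proposition}\label{prop:agg}
Let $g=(g_j)_{j\ge1}$ be scores and let $f^0$ be a rule that uses $p-1$ examples, $p\ge2$. For each $r\in\{32,32^2,\dots\}$ there is a rule that uses at most $3pr$ examples and has the following property. Under every law for which $f^0$ has an edge $A\ge0$, its edge is a number $\F_r(A,g)\ge0$ that depends only on $r$, on $A$ and on the law of $(g_j(U,Y))_j$. Moreover:
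\begin{enumerate}[(a)]
\item $\F_r(A,g)$ does not decrease when $r$ increases, when $A$ increases, or when the variables $g_j(U,Y)$ are replaced by almost surely larger ones;
\item if $A\ge2\eps_{r,1}$, then $\F_r(A,g)\ge\E g_j(U,Y)-4\eps_{r,j}$ for all $j$.
\end{enumerate}
\end{proposition}

The idea of realizing a prescribed performance by a telescoping sum goes back to \citet{cover}; see \citet{rs} for versions with side information. Geometric sample sizes and a slight shrinkage towards a coin are also used by \citet{bousquet}.

\subsection{A packing inequality}

\begin{theorem}\label{th:packing}
Consider a rule that is grid-monotone on $\K$ and a balanced law $P$ with $2X\in\K$ almost surely. Let $\sigma_1,\dots,\sigma_N$ be nonempty grids such that points of different grids are at distance at least $\eps\in(0,1]$. Then, for every $n$, the edges $F_{n,\sigma_i}$ are nonnegative and
\[
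\sum_{i=1}^NF_{n,\sigma_i}\le(40/\eps)^{n+1}.
\]
\end{theorem}

A monotone rule on the union of the grids must do as well as the rule on each of them, without knowing which grid carries a weak signal. This forces most of the edges to be very small for weak signals. Since an edge is a polynomial of degree at most $n+1$ in the law, the bound extends to strong signals, at the cost of a power of $1/\eps$.

\section{General monotone and consistent classifiers}\label{general}

\subsection{Definition of the classifier}\label{definition}

Assume that $T$ is a countable union of sets of finite dimension. We can then write $T=\bigcup_kT_k$ with $T_k$ closed, increasing and of finite dimension. Let $p_k$ be the least positive even integer larger than $2\dim T_k$. If $\dim T<\infty$, take $T_k=T$ for all $k$. Let $f^{0,k}$ be the weak rule \eqref{eq:weak} for $T_k$.

For a continuous $h:\K\to[-1,1]$, define
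\[
g_{h,\tau}(u,y)=\min\{yh(x):x\in\K,\ x^\tau=u\},\qquad
\overline L_\tau(h)=\frac{1-\E g_{h,\tau}(X^\tau,Y)}2 .
\]
We set $g_{h,\tau}=-1$ if there is no such $x$. Thus $\overline L_\tau(h)$ is the error of $h$ when the unobserved part of the function is completed in the least favourable way.

Fix a sequence $(h_j)$ that is uniformly dense among these functions $h$. One may also supply any sequence of classification schemes $\psi_j$, each working on a fixed grid $\sigma_j$. These could be the spline derivative classifiers of \citet{rv}, for countably many grids, derivative orders and tuning parameters.

Given $n$ examples on a grid $\tau$, proceed as follows.
\begin{enumerate}
\item Find the largest $s\ge1$ with $3p_s32^s\le n/2$. If there is none, toss a coin.
\item Take $f^0=\sum_{k\le s}2^{-k}f^{0,k}_{\tau\cap T_k}$ as the weak rule.
\item Give the score $g_{h_j,\tau}$ the index $2j$.
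\item Assign the odd indices to the pairs $(j,k)$ of positive integers, in order of increasing $j+k$. If $\sigma_j\subset\tau$ and $k\le n/2$, the score of $(j,k)$ is $y\psi_{j,k}(u^{\sigma_j})$, where $\psi_{j,k}$ is $\psi_j$ trained on the first $k$ examples. Otherwise it is $-1$.
\item Apply Proposition~\ref{prop:agg}, with $r=32^s$, to the last $\lceil n/2\rceil$ examples.
\end{enumerate}

\subsection{Characterization result}

\begin{theorem}\label{th:main}
For a compact metric space $T$, the following are equivalent.
\begin{enumerate}[(i)]
\item $T$ is a countable union of sets of finite upper box dimension.
\item There is a rule that is monotone and consistent on $\K$.
\item There is a rule, grid-monotone on $\K$, with the following property under the balanced law with $X\equiv Y/2$: for every $t\in T$ there is an $n$ with $L_{n,\{t\}}<1/2$.
\end{enumerate}
Under (i), the rule of Section~\ref{definition} satisfies (ii). If $\dim T<\infty$, this rule also satisfies
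\begin{equation}\label{eq:oracle}
L_{n,\tau}\le\inf_{j\ge1}\left\{\min\bigl(\overline L_\tau(h_j),R_j\bigr)+C\sqrt{\frac{\log(nj)}n}\right\}
\end{equation}
for all $n\ge n_0$ and all grids with $\mesh(\tau)\le\eps_0$. Here $C$ depends only on $\dim T$, while $n_0$ and $\eps_0>0$ depend on the law. If $\sigma_j\subset\tau$, then $R_j$ is the least expected error of $\psi_{j,k}$ over $k\le n/2$; otherwise $R_j=1$.
\end{theorem}

\subsection{Discussion}

Under (i), no relation between the grid and the sample size is needed, and down-sampling never improves the rule. When $\dim T<\infty$, inequality \eqref{eq:oracle} shows that the rule also competes with any fixed list of down-sampled grids and derivative orders.

A loss of order $n^{-1/2}$ is unavoidable, even on problems where a majority vote has an exponentially small excess error.

\begin{proposition}\label{prop:price}
Let $\sigma,\sigma'$ be disjoint nonempty grids. There is a law, carried by two constant functions and with $L^*=1/4$, under which every rule that is grid-monotone on $\K$ satisfies
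\[
\max(L_{n,\sigma},L_{n,\sigma'})\ge L^*+\frac1{32\sqrt n}\qquad\text{for all }n\ge1 .
\]
\end{proposition}

\begin{remark}
The proof of Theorem~\ref{th:packing} uses the empty grid only to show that edges are nonnegative under balanced laws. If $X$ vanishes at a point $t_0$, so do all the functions in that proof, and $\{t_0\}$ can play this role. The inequality then holds for the grids $\sigma_i\cup\{t_0\}$. So the obstruction remains when the empty grid is excluded.
\end{remark}

\section{Applications}\label{applications}

\subsection{Curves with a given modulus of continuity}

Let $\omega$ be continuous, increasing and concave on $[0,1]$, with $\omega(0)=0$. Let $\K_\omega$ be the set of $x:[0,1]\to[-1,1]$ such that $|x(s)-x(t)|\le\omega(|s-t|)$. A property holds for \emph{almost every grid} if, for each $d\ge1$, it holds for $\{t_1,\dots,t_d\}$ for Lebesgue-almost every $(t_1,\dots,t_d)\in[0,1]^d$.

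\begin{corollary}\label{cor:holder}
\begin{enumerate}[(a)]
\item If $\omega(h)=O(h^\alpha)$ for some $\alpha>0$, there is a monotone and consistent rule on $\K_\omega$.
\item Otherwise, consider any grid-monotone rule on $\K_\omega$ and any balanced law with $2X\in\K_\omega$. For almost every grid $\tau$, $L_{n,\tau}=1/2$ for all $n$.
\item Let $\omega(h)=h^\alpha$ with $0<\alpha\le1$. The conclusion of (b) still holds for the sample sizes $n<1/\alpha-1$. On the other hand, there are an integer $n_1\le2/\alpha+1$ and a monotone rule such that, under every law, $L_{n,\tau}<1/2$ whenever $n\ge n_1$ and $L^*_\tau<1/2$.
\end{enumerate}
\end{corollary}

In case (b), every grid-monotone rule violates both (C1) and (C2). Indeed, the balanced law with $X\equiv Y/2$ has Bayes risk zero on every nonempty grid.

\subsection{Sobolev curves}

Let $\Sob$, $m\ge1$, be the space of functions on $[0,1]$ with $m$ weak derivatives in $L^2$. This is the setting of \citet{rv}.

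\begin{corollary}\label{cor:sobolev}
\begin{enumerate}[(a)]
\item On every ball of $\Sob$ there is a monotone and consistent rule.
\item Let a rule be grid-monotone on all of $\Sob$. For every balanced law there is a countable set of points such that $L_{n,\tau}=1/2$ for all $n$ and all grids $\tau$ that avoid this set.
\end{enumerate}
\end{corollary}

Thus differentiability alone does not remove peaking, whereas a known bound on the Sobolev norm does.

\section{Conclusion}

For noiseless binary classification, finer sampling can be made harmless under every distribution, without losing consistency, exactly when the known modulus of continuity is of H\"older type. The positive result comes from a derivative norm that grows with the grid. The negative result concerns exact monotonicity over all grids. It does not exclude approximate monotonicity, or rules designed for one prescribed sequence of grids.

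Several questions remain. Our rule is randomized, and we make no claim about its computational cost. The negative results also apply to curves observed with independent noise of a fixed law, since adding such noise is a form of randomization. We do not know whether the positive result extends to that case. Finally, the two bounds in Corollary~\ref{cor:holder}(c) differ by a factor of about two.

\section{Proofs}\label{proofs}

\subsection{Theorem~\ref{th:operator}}

\paragraph{Reduction to an interval.}
Fix $s$ with $\dim T_0<s<p/2$ and put $\alpha=1/s$. We first construct $\iota:T_0\to[0,1)$ and $M$ such that
\begin{equation}\label{eq:embed}
\delta(t,t')\le M|\iota(t)-\iota(t')|^\alpha .
\end{equation}
Such parametrizations are known \citep[see][]{bk}; here is a short proof.

For $\ell\ge1$, let $\mathcal N_\ell$ be a maximal $2^{-\ell}$-separated subset of $T_0$. Then $\ell(\ell+1)|\mathcal N_\ell|\le C_12^{s\ell}$ for some $C_1$. Give each point of $\mathcal N_{\ell+1}$ a parent in $\mathcal N_\ell$ within distance $2^{-\ell}$. Order $\mathcal N_1$ arbitrarily, and order each further level compatibly with the order of the parents.

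Let $t\in T_0$. At every level $L$ there is a point within $2^{-L}$ of $t$, and its ancestor at level $\ell$ is within $2^{1-\ell}$ of $t$. By K\"onig's lemma we can choose an infinite branch $(t_\ell)$ with $\delta(t,t_\ell)\le2^{1-\ell}$ for all $\ell$. With ranks counted from $0$, set
\[
\iota(t)=\sum_{\ell\ge1}\frac{\operatorname{rank}(t_\ell)}{\ell(\ell+1)|\mathcal N_\ell|}.
\]
The nonzero rank differences between two branches all have the same sign. If $\delta(t,t')>2^{2-\ell}$, then $t_\ell\ne t'_\ell$, so $|\iota(t)-\iota(t')|\ge2^{-s\ell}/C_1$. Taking the least such $\ell$ gives \eqref{eq:embed}, since $T$ is bounded.

We identify $T_0$ with its image. Every $x\in\K$ then satisfies $|x(t)-x(t')|\le M|t-t'|^\alpha$ on $T_0$.

\paragraph{Construction.}
Let $H_k=\sum_{i\le k}1/i$. For an integer $b\ge2$, put $\rho=b^{-\alpha/2}$ and $w=4\rho H_b$. Since $\alpha p/2>1$, we can fix $b$ so large that
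\begin{equation}\label{eq:b}
b(3w)^p\le1 .
\end{equation}
Then $3w\le1$, $\rho\le1/2$ and $b\rho^p\le1/2$.

The cells of level $\ell\ge0$ are the intervals $[ib^{-\ell},(i+1)b^{-\ell})\subset[0,1)$. They form a $b$-ary tree. Set $\D_\emptyset=0$ and let $\tau$ be a nonempty grid. A cell is \emph{occupied} if it meets $\tau$. For an occupied cell $I$, let $k(I)$ be its number of occupied children.

For $u\in\R^\tau$, put $m_I=u(t)$ if $I\cap\tau=\{t\}$. For the other occupied cells, define $m_I$ recursively as the mean of $m_J$ over the occupied children $J$ of $I$. This averaging identity then holds for all occupied cells. Let $(V_I)$ be the unique bounded solution, on the occupied cells, of
\begin{equation}\label{eq:V}
V_I=\rho\Bigl(2(H_b-H_{k(I)})+\frac1{k(I)}\sum_{J}V_J\Bigr),
\end{equation}
where $J$ again runs over the occupied children. It exists by contraction, and
\[
0\le V_I\le2\rho H_b/(1-\rho)\le w.
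\]
The number $V_I$ depends only on $\tau\cap I$, and $m_I$ depends only on the restriction of $u$ to $\tau\cap I$.

The coordinates $e$ are the root cell and the unordered pairs of distinct occupied siblings. There are finitely many of them. For the root $I$, put $d_e=m_I$ and $r_e=w+V_I$. For siblings $I<J$ of level $\ell$, put
\[
d_e=\rho^{-\ell}(m_I-m_J),\qquad r_e=w+V_I+V_J .
\]
Each $d_e$ is linear in $u$, and $r_e\in[w,3w]$ does not depend on $u$. Define
\[
\mathcal E_\tau(u)=\sum_e\frac{d_e^p}{r_e^{p-1}} .
\]

\paragraph{Properties (b) and (c).}
Let $u=x^\tau$ with $x\in\K$. Two siblings of level $\ell$ lie in an interval of length $b^{1-\ell}$, so $|d_e|\le M\rho^{\ell-2}$. There are at most $b^{\ell+1}$ such pairs. As $b\rho^p\le1/2$,
\[
\mathcal E_\tau(x^\tau)\le w^{1-p}\bigl(1+bM^p\rho^{-2p}\bigr)=:C_0^p .
\]
Set $(\D_\tau u)_e=C_0^{-1}r_e^{1/p-1}d_e$. Then $\|\D_\tau u\|_p^p=\mathcal E_\tau(u)/C_0^p$, and (b) holds.

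For any $u$, we have $|d_e|\le\mathcal E_\tau(u)^{1/p}$ because $r_e\le1$. So the mean of a cell of level $\ell$ differs from that of its parent by at most $\rho^\ell\mathcal E_\tau(u)^{1/p}$. Summing along the cells that contain $t$ gives $|u(t)|\le2\mathcal E_\tau(u)^{1/p}$. This is (c) with $c=1/(2C_0)$.

\paragraph{Property (a).}
It suffices to treat $\tau'=\tau\cup\{t\}$ with $\tau\ne\emptyset$ and $t\notin\tau$. Primes denote quantities computed on $\tau'$. Let $I_0\supset I_1\supset\cdots$ be the cells that contain $t$, and let $I_\ell$ be the last one that meets $\tau$. Among the previously occupied cells, only $I_0,\dots,I_\ell$ are affected. Put $\Delta_i=V_{I_i}-V'_{I_i}$ and $k=k(I_\ell)$.

The new coordinates are the $k$ pairs formed by $I_{\ell+1}$ and an occupied sibling. Let $v$ be the largest of their values $|d'_e|$. Then
\[
\rho^{-\ell}|m'_{I_\ell}-m_{I_\ell}|=\frac{\rho^{-\ell}|m'_{I_{\ell+1}}-m_{I_\ell}|}{k+1}\le\frac{\rho v}{k+1}.
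\]
If $\overline V$ is the mean of $V_J$ over the old occupied children of $I_\ell$, then \eqref{eq:V} gives
\[
\Delta_\ell=\frac{\rho\,(2-V'_{I_{\ell+1}}+\overline V)}{k+1}\ge\frac\rho{k+1}.
\]
For $i<\ell$, passing from level $i+1$ to level $i$ multiplies both $\Delta_i$ and $\rho^{-i}(m'_{I_i}-m_{I_i})$ by the same factor $\rho/k(I_i)$. Since $\Delta_\ell\le w$, it follows that
\[
\Delta_i>0,\qquad\rho^{-i}|m'_{I_i}-m_{I_i}|\le\Delta_iv,\qquad\sum_{i\le\ell}\Delta_i\le2w .
\]

An old coordinate $e$ involves at most one of the cells $I_i$. Hence $r_e\ge r'_e$ and $|d_e|\le|d'_e|+(r_e-r'_e)v$, that is,
\[
\frac{|d_e|}{r_e}\le\frac{r'_e}{r_e}\,\frac{|d'_e|}{r'_e}+\Bigl(1-\frac{r'_e}{r_e}\Bigr)v .
\]
Convexity of the $p$-th power yields
\begin{equation}\label{eq:convex}
\frac{d_e^p}{r_e^{p-1}}\le\frac{(d'_e)^p}{(r'_e)^{p-1}}+(r_e-r'_e)v^p .
\end{equation}
Each cell occurs in at most $b$ coordinates. By \eqref{eq:b},
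\[
\sum_{e\text{ old}}(r_e-r'_e)\le2bw\le(3w)^{1-p}.
\]
The new coordinates contribute at least $(3w)^{1-p}v^p$ to $\mathcal E_{\tau'}(u)$. Summing \eqref{eq:convex} therefore gives $\mathcal E_\tau(u^\tau)\le\mathcal E_{\tau'}(u)$. \qed

\subsection{Corollary~\ref{cor:weak}}

Expand $1/(2-z)=\sum_{q\ge0}2^{-q-1}z^q$ for $|z|\le1$. The $p-1$ examples and the test pair are independent with the same law. Regarding $\mu_q$ as a tensor indexed by $\tau^q$, we get
\begin{align*}
A_\tau&=\sum_{q\ge0}2^{-q-1}\sum_{e_1,\dots,e_q}\Bigl(\E\Bigl[Y\prod_{i\le q}(\D_\tau X^\tau)_{e_i}\Bigr]\Bigr)^p\\
&=\sum_{q\ge0}2^{-q-1}\|\D_\tau^{\otimes q}\mu_q\|_p^p .
\end{align*}

Suppose that linear maps satisfy $\|S_iu\|_p\le\|\D u\|_p$ for all $u$. Then, for every tensor $\mu$,
\[
\|(S_1\otimes\dots\otimes S_q)\mu\|_p\le\|\D^{\otimes q}\mu\|_p .
\]
To see this, replace one factor at a time: fix the other $q-1$ output indices, apply the hypothesis, and sum the $p$-th powers. With Theorem~\ref{th:operator}(a) this gives the monotonicity of $A_\tau$. With $S_iu=cu(t_i)$ and (c) it gives \eqref{eq:moment}.

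If $L^*_\tau<1/2$, the signed measure $B\mapsto\E[Y\mathbf 1\{X^\tau\in B\}]$ is nonzero. It has compact support, so one of its moments is nonzero. Then $A_\tau>0$ by \eqref{eq:moment}. \qed

\subsection{Proposition~\ref{prop:agg}}

Write $\eps_j=\eps_{r,j}$ and $a_j=\E g_j(U,Y)$. A block of $p$ examples produces a random sign of mean $A$: train $f^0$ on $p-1$ of them, and draw a sign with conditional mean $Yf^0(U)$, evaluated on the last one.

From disjoint blocks, form signs $\xi_1,\dots,\xi_r$, further signs $\eta_1,\dots,\eta_r$, examples $(U_i,Y_i)_{i\le r}$, and one more trained copy of $f^0$. This takes $2pr+r+p-1\le3pr$ examples.

\paragraph{The prescribed edge.}
Let $\chi(z)=\int_0^{z_+}\min(1,v/\eps_1)\,dv$. This function is convex, $0\le\chi'\le1$, and $\chi'$ is $1/\eps_1$-Lipschitz. Also $(z-\eps_1)_+\le\chi(z)\le z_+$. Put
\[
\widehat A=\frac1r\sum_i\xi_i,\qquad
\Psi=\sup_j\Bigl(\frac1r\sum_ig_j(U_i,Y_i)-2\eps_j\Bigr),\qquad
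\Phi=\widehat A+\chi(\Psi-\widehat A).
\]
Let $M_r=\E\Phi$, so that $A\le M_r\le1$. Let $\pi(a)$ be the probability that the average of $r$ independent signs of mean $a$ exceeds $\eps_1$. Define
\[
\Gamma_r=\pi(A)-\pi(0),\qquad G_r=(1-\Gamma_r)A+\Gamma_rM_r,\qquad\F_r=\frac{G_r}{1+r^{-1/2}} .
\]
The variable $\Phi$ is nondecreasing in $\widehat A$ and in $\Psi$, which are independent. So $M_r$ is nondecreasing in $A$ and in the scores. Also $\Gamma_r\in[0,1]$ is nondecreasing in $A$. Since $M_r\ge A$, the number $\F_r$ is nonnegative, and nondecreasing in $A$ and in the scores.

\paragraph{Estimates.}
Let $Z_j$ be an average of $r$ independent variables in $[-2,2]$, minus its expectation. Hoeffding's inequality gives $\E(Z_j-\eps_j)_+\le4e^{-r\eps_j^2/8}=4(rj)^{-4}$. Therefore
\begin{equation}\label{eq:hoeffding}
\sum_j\E(Z_j-\eps_j)_+\le r^{-3}.
\end{equation}
Apply this to the variables $g_j(U_i,Y_i)-\xi_i$ for an upper bound, and use Jensen's inequality for a lower bound:
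\begin{equation}\label{eq:sandwich}
\sup_j(a_j-A-3\eps_j)_+\le M_r-A\le\sup_j(a_j-A-\eps_j)_++r^{-3}.
\end{equation}

Hoeffding's inequality also gives $\pi(a)\le r^{-4}$ for $a\le\eps_1/2$, and $\pi(a)\ge1-r^{-4}$ for $a\ge2\eps_1$. Comparing likelihoods gives $\pi(0)\ge(1+A)^{-r}\pi(A)\ge(1-rA)\pi(A)$. Hence
\begin{equation}\label{eq:gate}
\Gamma_r\le r^{-3}A\ \text{ if }A\le\eps_1/2,\qquad
\Gamma_r\ge1-2r^{-4}\ \text{ if }A\ge2\eps_1 .
\end{equation}
When $A\ge2\eps_1$, we obtain $\F_r\ge M_r-2r^{-4}-r^{-1/2}\ge a_j-4\eps_j$. This proves (b).

\paragraph{Monotonicity in $r$.}
We have $\eps_{32r,j}\le\eps_{r,j}/4$. So \eqref{eq:sandwich} gives $M_{32r}\ge M_r-r^{-3}$.

If $A\le\eps_{r,1}/2$, then \eqref{eq:gate} gives $G_{32r}\ge A\ge G_r-r^{-3}A$. Otherwise $A\ge2\eps_{32r,1}$ and $A\ge2/r$, so
\[
G_{32r}\ge M_{32r}-2(32r)^{-4}\ge G_r-2r^{-3}\ge G_r-r^{-2}A .
\]
Since $A\le G_r$, both cases give $G_{32r}\ge(1-r^{-2})G_r$. Finally,
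\[
(1-r^{-2})(1+r^{-1/2})\ge1+(32r)^{-1/2}.
\]
Thus $\F_{32r}\ge\F_r$, which completes (a).

\paragraph{A rule with this edge.}
Draw independent fair signs $\xi'_i,Y'_i$. Let $\overline e$ be the conditional expectation of $\Phi$ given $U_1,\dots,U_r$, when every $(\xi_i,Y_i)$ is replaced by $(\xi'_i,Y'_i)$. It is a known function of $U_1,\dots,U_r$. By the definition of a score, $g_j(U_i,Y'_i)-\xi'_i$ has a nonpositive conditional mean. So \eqref{eq:hoeffding} gives $0\le\overline e\le r^{-3}$.

Choose $i$ uniformly in $\{1,\dots,r\}$. Let $\phi(\xi,u,y)$ be the value of $\Phi$ on the triples $(\xi_l,U_l,Y_l)$ for $l<i$, $(\xi,u,y)$ for $l=i$, and $(\xi'_l,U_l,Y'_l)$ for $l>i$. Define
\begin{align*}
\beta(u)&=\tfrac r2\bigl(\phi(\xi_i,u,1)-\phi(\xi_i,u,-1)\bigr),\\
\gamma&=\tfrac r2\bigl(\phi(1,U_i,Y'_i)-\phi(-1,U_i,Y'_i)\bigr),\\
f^1(u)&=\beta(u)+\gamma f^0(u).
\end{align*}
For fixed $i$, independence gives
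\begin{align*}
\E[Y\beta(U)]&=r\,\E[\phi(\xi_i,U_i,Y_i)-\phi(\xi_i,U_i,Y'_i)],\\
A\,\E\gamma&=r\,\E[\phi(\xi_i,U_i,Y'_i)-\phi(\xi'_i,U_i,Y'_i)].
\end{align*}
After averaging over $i$, the sum telescopes. The edge of $f^1$ is $M_r-\E\overline e$.

As the $i$-th triple varies, $\Psi-\widehat A$ stays in an interval $[z_0,z_0+4/r]$. Changing its label moves $\Psi$ by at most $2/r$, and changing its sign moves $\widehat A$ by exactly $2/r$. Thus $|\beta|\le\chi'(z_0+4/r)$ and $0\le\gamma\le1-\chi'(z_0)$. It follows that
\[
|f^1|\le1+\frac4{r\eps_1}.
\]

Now put $W=\mathbf 1\{r^{-1}\sum_l\eta_l>\eps_1\}-\pi(0)$, so that $\E W=\Gamma_r$. For each $l$, take half the change in this indicator when the $l$-th sign goes from $-1$ to $1$, with the earlier signs kept and the later ones replaced by new fair signs. Let $\kappa\in[0,r/2]$ be the sum of these $r$ quantities. The same telescoping gives $\Gamma_r=A\,\E\kappa$. Consider
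\[
f=(1-W)f^0+Wf^1+\kappa\,\overline e\,f^0 .
\]
The pair $(W,\kappa)$ is independent of the other factors, and $\overline e$ is independent of $f^0$ and of the test pair. So the edge of $f$ is
\[
(1-\Gamma_r)A+\Gamma_r(M_r-\E\overline e)+\Gamma_r\E\overline e=G_r .
\]
Moreover, for $r\ge32$,
\[
|f|\le1+2r^{-4}+\frac4{r\eps_1}+r^{-2}\le1+r^{-1/2}.
\]
Thus $f/(1+r^{-1/2})$ is a rule, and its edge is $\F_r$. \qed

\subsection{Theorem~\ref{th:packing}}

We prove a statement that also covers $\Sob$. Let $X_+$ and $X_-$ be independent, with the laws of $X$ given $Y=1$ and given $Y=-1$. For $z:T\to[0,1]$, put $X[z]=(1-z)X_-+zX_+$.

\begin{lemma}\label{lem:packing}
Consider a rule that is grid-monotone on $\X$ and a balanced law $P$. Let $\sigma_1,\dots,\sigma_N$ be grids. Let $b_1,\dots,b_N:T\to[0,1]$ satisfy $b_i=1$ on $\sigma_i$ and $b_ib_j=0$ for $i\ne j$. Let $K\ge2$ be an integer such that, almost surely,
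\[
X\Bigl[\frac1K\Bigl(k+\sum_{i\in B}b_i\Bigr)\Bigr]\in\X
\qquad\text{for all }k\in\{0,\dots,K-1\},\ B\subset\{1,\dots,N\}.
\]
Then the edges $F_{n,\sigma_i}(P)$ are nonnegative and their sum is at most $(8K)^{n+1}$.
\end{lemma}

\begin{proof}
Under a balanced law, every rule has edge $0$ on the empty grid. By monotonicity, all edges are then nonnegative under all balanced laws.

Let $\Lambda$ be the law of $(X[k/K],Y)$, where $k$ is uniform on $\{1,\dots,K-1\}$, $Y$ is a fair sign, and $k$, $Y$, $X_\pm$ are independent. Put
\[
P_a=(1-a)\Lambda+aP,\qquad\varphi(a)=\sum_iF_{n,\sigma_i}(P_a).
\]
The function $\varphi$ is a polynomial of degree at most $n+1$, and it is nonnegative on $[0,1]$. We claim that $\varphi(a)\le2^{n+1}$ for $0\le a\le1/K$.

Fix such an $a$. Under a reference probability $Q$, let the following be independent: $X_\pm$, a fair sign $Y$, a uniform $S\in\{-1,1\}^N$, a uniform $Z\in\{0,\dots,K-1\}$, a uniform $k\in\{1,\dots,K-1\}$, and a Bernoulli variable $\zeta$ of mean $Ka$. The observed function is
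\[
X[k/K]\ \text{ if }\zeta=0,\qquad
X\Bigl[\frac1K\Bigl(Z+\sum_{i:S_i=1}b_i\Bigr)\Bigr]\ \text{ if }\zeta=1 .
\]
For $B\subset\{1,\dots,N\}$, write $S^B=\prod_{i\in B}S_i$. Let $Q_B$ have density $1+\zeta YS^B$ with respect to $Q$. It is balanced when $B\ne\emptyset$.

Under $Q_{\{i\}}$ and given $\zeta=1$, we have $S_i=Y$. On $\sigma_i$, the observed function is then $X[(Z+\mathbf 1\{Y=1\})/K]$. Given $Y$, it equals $X_Y$ with probability $1/K$, and is otherwise distributed as under $\Lambda$. So $Q_{\{i\}}$ and $P_a$ give the same law to the data on $\sigma_i$. With $\tau=\bigcup_i\sigma_i$, monotonicity yields
\begin{equation}\label{eq:plant}
\varphi(a)\le\sum_iF_{n,\tau}(Q_{\{i\}}).
\end{equation}

Index the $n$ examples and the test pair by $l=1,\dots,n+1$, and put $\Theta=Y_{n+1}f_{n,\tau}\in[-1,1]$. For $J\subset\{1,\dots,n+1\}$, let $S_J$ be the coordinatewise product of the sign vectors of the observations in $J$. Expanding the product of the densities gives
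\[
F_{n,\tau}(Q_B)=\sum_J\E_Q\Bigl[\Theta\,(S_J)^B\prod_{l\in J}\zeta_lY_l\Bigr].
\]
The term $J=\emptyset$ vanishes. For $J\ne\emptyset$, the vector $S_J$ is uniform, so the variable
\[
\sum_B(S_J)^B=2^N\mathbf 1\{S_J=(1,\dots,1)\}
\]
is nonnegative with mean $1$. Therefore $\sum_BF_{n,\tau}(Q_B)\le2^{n+1}-1$. The term $B=\emptyset$ is at least $-1$, and all the others are nonnegative. Together with \eqref{eq:plant}, this proves the claim.

By Chebyshev's extremal inequality, a polynomial of degree at most $d$ that is bounded by $1$ in absolute value on $[-1,1]$ is bounded by $(2x)^d$ at every $x\ge1$. Rescaling $[0,1/K]$ to $[-1,1]$ gives $\varphi(1)\le2^{n+1}(4K)^{n+1}$.
\end{proof}

To prove the theorem, take $b_i=(1-2\delta(\cdot,\sigma_i)/\eps)_+$ and $K=\lceil4/\eps\rceil\le5/\eps$. Then $b_ib_j=0$ for $i\ne j$. A sum of distinct $b_i$ is thus their maximum, and is $2/\eps$-Lipschitz. So each function $z$ that occurs in the lemma is $1/2$-Lipschitz. Since $2X_\pm\in\K$,
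\[
|X[z](s)-X[z](t)|\le\tfrac12\delta(s,t)+|z(s)-z(t)|\,\|X_+-X_-\|_\infty\le\delta(s,t).
\]
Hence $X[z]\in\K$, and the lemma applies. \qed

\subsection{Theorem~\ref{th:main}}

Statement (ii) implies (iii) by (C1). Assume (iii). By Theorem~\ref{th:packing}, the set of $t$ with $F_{n,\{t\}}\ge1/k$ contains at most $k(40/\eps)^{n+1}$ points at mutual distances at least $\eps$. Its dimension is thus at most $n+1$. These sets cover $T$ as $n$ and $k$ vary, which gives (i).

Now assume (i), and consider the rule of Section~\ref{definition}.

\paragraph{Monotonicity.}
By compactness of $\K$, the function $g_{h,\tau}(\cdot,y)$ is lower semicontinuous on the compact set $\{x^\tau:x\in\K\}$. So it is Borel. It is a score, because $g_{h,\tau}(u,1)+g_{h,\tau}(u,-1)$ is a minimum of $h$ minus a maximum of $h$ over the same set. The variable $g_{h,\tau}(X^\tau,Y)$ is nondecreasing in $\tau$, since the set over which we minimize shrinks.

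Realize the examples used to train the $\psi_{j,k}$ as initial segments of one infinite sequence, independent of the other examples. Condition on this sequence. When $n$ or $\tau$ grows, a score of odd index either stays the same or changes from $-1$ to a value that is at least $-1$. By Corollary~\ref{cor:weak}, the edge
\[
A_{s,\tau}=\sum_{k\le s}2^{-k}A^{(k)}_{\tau\cap T_k}
\]
of the weak rule is nonnegative and nondecreasing in $s$ and $\tau$; here $A^{(k)}$ is the edge of $f^{0,k}$. The integer $s$ is nondecreasing in $n$. So the conditional edge $\F_{32^s}(A_{s,\tau},g)$ is nondecreasing in $(n,\tau)$ by Proposition~\ref{prop:agg}(a). It is at least $0$, the edge of the coin used for small $n$. Taking expectations proves monotonicity.

\paragraph{Property (C1).}
We always have $L^*_\tau\le L_{n,\tau}\le1/2$, so we may assume $L^*_\tau<1/2$. The grid $\tau$ lies in some $T_k$. By Corollary~\ref{cor:weak}, $A_{s,\tau}$ is bounded away from $0$ for $s\ge k$. Proposition~\ref{prop:agg}(b) gives
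\[
\limsup_nL_{n,\tau}\le\inf_j\overline L_\tau(h_j).
\]
The functional $\overline L_\tau$ is continuous for the uniform norm. When $h$ depends only on $x^\tau$, it equals the ordinary error $L(h)=(1-\E[Yh(X)])/2$. Continuous functions of $x^\tau$ with values in $[-1,1]$ approximate the Bayes classifier for $X^\tau$ in $L^1$. So the infimum is at most $L^*_\tau$.

\paragraph{Property (C2).}
If $L^*=1/2$, then every rule has error $1/2$ and $\overline L_\tau\ge1/2$, so both (C2) and \eqref{eq:oracle} hold. Assume $L^*<1/2$.

The signed measure $B\mapsto\E[Y\mathbf 1\{X\in B\}]$ on $\K$ is nonzero. By the Stone--Weierstrass theorem, $\mu_q(t_1,\dots,t_q)\ne0$ for some $q\ge0$ and some points $t_i$. By Baire's theorem, the union of the interiors of the $T_k$ is dense. Since $\mu_q$ is continuous, we may take all the $t_i$ in the interior of a single $T_k$.

Every grid of sufficiently small mesh then contains points $t'_i\in T_k$ with $|\mu_q(t'_1,\dots,t'_q)|\ge|\mu_q(t_1,\dots,t_q)|/2$. By \eqref{eq:moment}, there are $n_0$ and $\eps_0>0$ such that
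\begin{equation}\label{eq:open}
A_{s,\tau}\ge2\eps_{32^s,1}\qquad\text{for }n\ge n_0\text{ and }\mesh(\tau)\le\eps_0 .
\end{equation}
For these $n$ and $\tau$, we have $L_{n,\tau}\le\overline L_\tau(h_j)+2\eps_{32^s,2j}$ for all $j$.

Two functions of $\K$ that agree on $\tau$ are within $2\mesh(\tau)$ of each other. By uniform continuity, $\overline L_\tau(h_j)\to L(h_j)$ as $\mesh(\tau)\to0$. Since $\inf_jL(h_j)=L^*$, (C2) follows.

\paragraph{Inequality \eqref{eq:oracle}.}
If $\dim T<\infty$, then $p_s=p$ is constant and $n/(192p)<32^s\le n$. The index of the pair $(j,k)$ is at most $2(j+k)^2$. Under \eqref{eq:open}, apply Proposition~\ref{prop:agg}(b) to each score, conditionally on the training sequence. Taking expectations gives \eqref{eq:oracle}. \qed

\subsection{Proposition~\ref{prop:price}}

Let $a=\min(1,\delta(\sigma,\sigma')/2)$. By Lipschitz extension, any choice of constant values $\pm a$ on $\sigma$ and on $\sigma'$ extends to a function of $\K$. Let $P$ be the law with $X\equiv aZ$, where $Z$ is a fair sign and $\E(Y\mid Z)=Z/2$. Then $L^*=1/4$.

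Put $\theta=1/(4\sqrt n)$ and $\lambda=1/(2-2\theta)$. Define two laws $Q_\pm$ as follows. The function equals $aZ$ on $\sigma$ and $aZ'$ on $\sigma'$, where $Z$ is a fair sign. With probability $1-\lambda$, independently of $Z$, we set $Z'=Y=Z$. Otherwise we set $Z'=-Z$ and give $Y$ the conditional mean $\pm\theta Z$.

Since $1-\lambda+\lambda\theta=1/2$, the law $Q_+$ agrees with $P$ on $\sigma$, and $Q_-$ agrees with $P$ on $\sigma'$. The Kullback--Leibler divergence between $Q_+$ and $Q_-$ is $\lambda\theta\log\frac{1+\theta}{1-\theta}\le3\theta^2$. By Pinsker's inequality, the laws of the two training samples are at total variation distance at most $1/2$.

On $\sigma\cup\sigma'$, the edge under $Q_\pm$ is at most $1-\lambda\pm\lambda\theta\,\E_\pm\Theta$. Here $\Theta\in[-1,1]$ is the mean of $Zf_{n,\sigma\cup\sigma'}$ over the two test inputs with $Z'=-Z$, and it is a function of the training sample. So the average of the two edges is at most
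\[
1-\lambda+\lambda\theta/2\le\frac12-\frac\theta4 .
\]
By monotonicity, $\min(F_{n,\sigma}(P),F_{n,\sigma'}(P))\le1/2-1/(16\sqrt n)$, which is the claim. \qed

\subsection{Corollaries~\ref{cor:holder} and~\ref{cor:sobolev}}

By concavity, $\omega(|s-t|)$ is a metric on $[0,1]$. If $\omega(h)=O(h^\alpha)$, its dimension is at most $1/\alpha$. Theorem~\ref{th:main} then gives Corollary~\ref{cor:holder}(a).

For the second part of (c), let $p$ be the least even integer larger than $2/\alpha$, and put $n_1=p-1\le2/\alpha+1$. Toss a coin when $n<n_1$, and use \eqref{eq:weak} otherwise. Corollary~\ref{cor:weak} gives the required properties.

For the negative statements, fix $n$, $d$ and $\gamma>0$. Suppose that the set of tuples with $F_{n,\{t_1,\dots,t_d\}}\ge\gamma$ has outer Lebesgue measure $\nu>0$. Given one tuple, the tuples that have a coordinate within $h$ of one of its coordinates form a set of measure at most $2d^2h$. A greedy choice thus gives at least $\nu/(2d^2h)$ grids of edge at least $\gamma$, at mutual Euclidean distances at least $h$. For all small $h$, Theorem~\ref{th:packing} yields
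\[
\frac{\gamma\nu}{2d^2h}\le\Bigl(\frac{40}{\omega(h)}\Bigr)^{n+1},
\]
so that $\omega(h)=O(h^{1/(n+1)})$. This is impossible in case (b). It is also impossible in case (c) when $n+1<1/\alpha$. In these cases the set of tuples is null. Edges are nonnegative, so a countable union over rational $\gamma$ and the relevant $n$ completes the proof of Corollary~\ref{cor:holder}.

A ball of $\Sob$ is contained in a multiple of $\K_\omega$ with $\omega(h)=\sqrt h$. Rescaling gives Corollary~\ref{cor:sobolev}(a).

For (b), take pairwise disjoint nonempty grids $\sigma_1,\dots,\sigma_N$. Apply Lemma~\ref{lem:packing} with $K=2$ and smooth functions $b_i$. Its hypothesis holds because $\Sob$ is stable under multiplication by smooth functions. Thus $\sum_iF_{n,\sigma_i}\le16^{n+1}$. For each $n$ and $k$, there is therefore a finite maximal family of pairwise disjoint grids of edge at least $1/k$. The union of all these families contains countably many points, and it meets every grid that has a positive edge for some $n$. On all other grids the edge is $0$ for every $n$. \qed

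\end{document}
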